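# Optimal Dynamic Offsets for Cell Association and Their Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the association game of Haddad, Sidi, Wiecek and Altman. Users with independent Rayleigh channels choose between WiFi and a 3G cell, and the base station sets channel quality thresholds in order to attract as many of them as possible. For statistically identical users, we show that one scalar equation solves this Stackelberg problem to within 1.8 expected users, for all parameters and even when individual thresholds are allowed. The solution is exact for all sufficiently large populations. It is exact for every population if the mean SNR is at most 2/5, or if the mean SNR is at most 1 and the demand probability is at most 2/5. The bound 1 cannot be raised. We then consider heterogeneous users, with mean SNRs in a fixed compact subset of $(0,\infty)$, fixed WiFi throughput $v$, and total expected demand $B\to\infty$. Here the best equilibrium load under thresholds is $\log\log\log B-\log v+o(1)$. The Price of Anarchy is therefore sublinear, which corrects the linear growth stated in earlier work. Finally, the best equilibrium load is $\frac1{ev}\log\log B+O(1)$ over all local signals and $\frac1v\log\log B+O(1)$ over all signals. One bit per user suffices in both cases.

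*Index Terms*—Cell association, channel quality indicator, Bayesian game, Stackelberg equilibrium, Price of Anarchy, information design, multiuser diversity.

## I. INTRODUCTION

A terminal that chooses its access network usually knows little about its own channel, and only statistics about the other channels. The operator decides what the terminal is told, and so it can influence the choice. Haddad, Sidi, Wiecek and Altman [1] model this situation as a Stackelberg game. The base station (BS) fixes an offset, or channel quality indicator (CQI) threshold. Each user learns on which side of the threshold his gain lies and then selects 3G or WiFi. The BS maximizes its *load*, the expected number of users it serves. The framework is also treated in [2], [3]. Our comparisons are with [1], the only one of the three that we have read in full.

The multi-user results of [1] assume identical users and a common threshold. They show that a pure equilibrium exists (Proposition 4) and describe the Stackelberg solution by a search over the numbers of users following each policy (Proposition 5). They also state that the Price of Anarchy (PoA) eventually grows linearly in the number of users (Corollary 4). The asymmetric multi-user model is left open.

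In this paper we go beyond these results in three ways.

(i) For identical users, we replace the search by one equation and compare its solution with all vectors of individual thresholds. The loss is always below 1.8 users. It is zero for large populations, and for every population under an explicit low-SNR condition (Proposition 2).

(ii) For asymmetric users with mean SNRs in a fixed range, we determine the Stackelberg load up to an error that vanishes as the demand grows (Proposition 3). The load is unbounded, so the linear growth stated in [1] fails when the threshold may be chosen freely.

(iii) In the same regime, we remove the restriction to thresholds and find the optimal load up to a bounded or vanishing error. It is exponential in the best threshold load (Proposition 4).

Several of our ingredients come from earlier work. Choosing signals subject to the incentives of the receivers is Bayesian persuasion [4]. It has been studied for congested resources in [5], [6], where congestion depends on the number of users. Here it depends on their individual gains. The logarithm of the total received power is a standard potential for multiple access games; see, e.g., [7]. We use Hamdi's integral formula for ergodic rates [8]. Poisson limits for selfish transmitters on a collision channel appear in [9]. The $\log\log n$ growth of throughput under multiuser diversity is classical, and Qin and Berry [10] found the factor $1/e$ for channel-aware ALOHA. The optimality of serving one strong user alone is studied by Inaltekin and Hanly [11]. These last works maximize throughput, whereas we maximize the number of users who connect voluntarily.

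## II. SYSTEM MODEL

### A. Throughputs

There are $n\ge2$ users. User $i$ has a demand $b_i\in\{0,1\}$ with $\Pr(b_i=1)=\beta_i\in(0,1]$. His SNR $x_i$ is exponential with mean $\rho_i$. In the notation of [1], $x_i=ph_i/\sigma^2$. All these variables are independent, and logarithms are natural.

Put $a_i=1$ if user $i$ chooses 3G and $a_i=0$ otherwise, and let $A_i=a_ib_i$. We call him *connected* if $A_i=1$. WiFi gives a constant throughput $v>0$, while 3G gives

$$r_i=\log\Big(1+\frac{x_i}{1+\sum_{j\ne i}A_jx_j}\Big).$$

The load is $U=\sum_i\mathbb E A_i$. A BS that could dictate the actions would obtain $B=\sum_i\beta_i$.

### B. Signals and equilibria

The BS commits to a *scheme*, which gives each user a private signal $s_i$. We consider three nested classes.

1) *Threshold schemes*, as in [1]: $s_i=\mathbf 1\{x_i>\Psi_i\}$ with $\Psi_i\in[0,\infty]$.
2) *Local schemes*: the triples $(x_i,b_i,s_i)$ are independent across users. An example is *full disclosure*, $s_i=x_i$.
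3) *General schemes*: the signals are arbitrary random functions of all gains and demands.

**Definition 1.** *A profile of policies $a_i=a_i(s_i)$ is a (pure Bayes-Nash) equilibrium if each $a_i$ maximizes $\mathbb E[A_i(r_i-v)]$ given the other policies.*

**Definition 2.** *The Stackelberg loads $U^T\le U^L\le U^G$ are the suprema of $U$ over the schemes of the three classes and their equilibria. As in [1], the corresponding PoA is $B$ divided by the Stackelberg load.*

For binary signals, the profile $a_i=s_i$ is an equilibrium exactly when

$$\mathbb E[b_is_i(r_i-v)]\ \ge\ 0\ \ge\ \mathbb E[b_i(1-s_i)(r_i-v)]\qquad\text{for all } i.\tag{1}$$

Under a local scheme, $\mathbb E[r_i\mid x_i]$ is strictly increasing in $x_i$. Under thresholds or full disclosure, every best response is therefore almost surely a *cutoff* policy $a_i=\mathbf 1\{x_i>c_i\}$. Under thresholds we have $c_i\in\{0,\Psi_i,\infty\}$, which are the policies $CC$, $WC$ and $WW$ of [1].

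**Proposition 1.** *For arbitrary $\beta_i$ and $\rho_i$, every threshold scheme has a pure equilibrium, and so does full disclosure. The supremum $U^T$ is attained.*

*Proof:* We have $A_ir_i=\log(1+\sum_jA_jx_j)-\log(1+\sum_{j\ne i}A_jx_j)$. A unilateral deviation thus changes the deviator's payoff and the function

$$\Phi=\mathbb E\log\Big(1+\sum_jA_jx_j\Big)-vU$$

by the same amount. By dominated convergence, $\Phi$ is continuous in the cutoffs. A maximizer over $\prod_i\{0,\Psi_i,\infty\}$, or over $[0,\infty]^n$, is an equilibrium of the respective scheme. Finally, $U^T$ is the supremum of the continuous function $U$ over the nonempty compact set of cutoff vectors that satisfy (1) with $s_i=\mathbf 1\{x_i>c_i\}$. ∎

## III. THE SYMMETRIC CASE

In this section $\beta_i=\beta$ and $\rho_i=\rho$ for all $i$, but the thresholds may differ between users. Put $\nu=1/\rho$. For independent $X,Y\ge0$, Frullani's integral and Tonelli's theorem give [8]

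$$\mathbb E\log\Big(1+\frac X{\nu+Y}\Big)=\int_0^\infty e^{-\nu z}\,(1-\mathbb Ee^{-zX})\,\mathbb Ee^{-zY}\,\frac{dz}z .\tag{2}$$

Given $x_i>\rho\psi$, the variable $x_i/\rho$ has Laplace transform $1-\gamma_\psi(z)$, where

$$\gamma_\psi(z)=1-\frac{e^{-\psi z}}{1+z}.$$

If all users apply the cutoff $\rho\psi$, a connected user therefore expects the throughput

$$R_n(\psi)=\int_0^\infty e^{-\nu z}\gamma_\psi(z)\big(1-\beta e^{-\psi}\gamma_\psi(z)\big)^{n-1}\frac{dz}z .$$

Raising $\psi$ increases his conditional gain and reduces the interference. Thus $R_n$ is continuous, strictly increasing and unbounded. Define

$$\psi^*=\min\{\psi\ge0:R_n(\psi)\ge v\},\qquad V=n\beta e^{-\psi^*}.$$

**Proposition 2.**

*(a) For all $n,\beta,\rho,v$, the common cutoff $\rho\psi^*$ is an equilibrium of the scheme with common threshold $\rho\psi^*$, and*

$$V\le U^T<V+\beta+\tfrac45 .$$

*(b) If $\rho\le1$ and $\min\{\beta,\rho\}\le2/5$, then $U^T=V$ for all $n$ and $v$. Moreover, in every optimal equilibrium all users apply the cutoff $\rho\psi^*$.*

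*(c) For arbitrary fixed $\beta,\rho,v$, the conclusions of (b) hold for all sufficiently large $n$.*

So the BS can simply lower one common threshold until the connected users are indifferent between the two networks, or until the threshold reaches zero. Treating users differently never gains as much as two users. Section V shows that the condition $\rho\le1$ in (b) and the term $\beta$ in (a) are both needed.

## IV. THE ASYMMETRIC CASE

We now allow arbitrary $\beta_i\in(0,1]$ and $\rho_i\in[\rho_-,\rho_+]$, where $0<\rho_-\le\rho_+<\infty$. Throughout this section $v,\rho_-,\rho_+$ are fixed and $B\to\infty$. All error terms are uniform in the remaining parameters. Write

$$\ell=\log\log B .$$

### A. The hierarchical equilibrium with thresholds

**Proposition 3.** *Under the above assumptions,*

$$U^T=\log\frac\ell v+O\Big(\frac1{\log\ell}\Big).\tag{3}$$

*There is a common threshold for which every equilibrium has a load of the form (3). Every equilibrium under full disclosure also has a load of this form.*

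In the limit, then, the BS gains nothing from individual thresholds or from selecting the equilibrium. It also gains nothing over telling each user his exact channel.

The proposition applies in particular to the symmetric model of [1], where Corollary 4 asserts that the load stops growing beyond some population size. That reasoning is valid for bounded thresholds, as in the simulations of [1], and inequality (13) below confirms it in that case. However, the optimal threshold grows like $\log B$. A user who happens to be alone in the cell then obtains a throughput close to $\ell$. This occurs with probability about $e^{-U}$, and (3) expresses the balance $e^{-U}\ell\approx v$.

### B. The hierarchical equilibrium with arbitrary signals

**Proposition 4.** *Let $M=\max_ib_ix_i$. Under the same assumptions:*

*(a) $U^L=\dfrac{\ell}{ev}+O(1)$. A load of this form is achieved by telling user $i$ whether $x_i\in J_i\cup(\Psi,\infty)$, for suitable intervals $J_i$ and a common $\Psi$.*

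*(b) $U^G=\dfrac1v\,\mathbb E\log(1+M)+o(1)=\dfrac\ell v+O(1)$. A load of this form is achieved with one bit per user.*

Both schemes send the same message to very strong and very weak users. Weak users add to the load while causing little interference. They accept the invitation because they might be the strong one. A threshold, by contrast, can recruit only users who interfere heavily with each other.

Dividing $B$ by the three loads gives the following.

**Corollary 1.** *Under the same assumptions, the PoA for threshold, local and general schemes is asymptotic to, respectively,*

$$\frac B{\log\log\log B},\qquad\frac{evB}{\log\log B},\qquad\frac{vB}{\log\log B}.$$

## V. ILLUSTRATIONS

Two examples show the limits of Proposition 2. Both work for every $\beta\in(0,1]$. They use the representation (4)–(5) from Appendix A.

*Part (b) fails for every $\rho>1$.* Fix $\psi\ge0$. Expanding (4) at $u=0$ gives

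$$\frac{W_\psi(u)}{1-u}=1+d(\psi)u+O(u^2),\qquad d(\psi)=\frac12+\frac1{2(1+\psi)^2}-\frac\nu{1+\psi}.$$

The left side is integrable on $(0,1)$. Integrating it against $(1-\beta e^{-\psi}u)^{n-1}$, we obtain as $n\to\infty$

$$R_n(\psi)=\mu^{-1}+d(\psi)\mu^{-2}+O(\mu^{-3}),\qquad\mu=n\beta e^{-\psi}.$$

The function $d$ strictly decreases while $1+\psi<\rho$. Choose such a $\psi>0$ with $e^\psi$ rational, and large integers $k$ and $n=ke^\psi$. Then $R_n(\psi)<R_k(0)$. Set $v=R_k(0)$, so that $\psi^*>\psi$ and $V<k\beta$.

If the BS reveals nothing, it is an equilibrium for exactly $k$ users to choose 3G, because $R_{k+1}(0)<v=R_k(0)$. Hence $U^T\ge k\beta>V$.

*The gap in part (a) can approach $\beta$.* Let $n=2$ and $v=R_1(0)$. With no information, it is an equilibrium for exactly one user to choose 3G, so $U^T\ge\beta$. As $\rho\to\infty$ we have $v=\log\rho+O(1)$. For fixed $\psi$, Jensen's inequality and (6) give

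$$R_2(\psi)\le(1-\beta e^{-\psi})\log(1+\rho(1+\psi))+1,$$

which is eventually smaller than $v$. Thus $\psi^*\to\infty$ and $V\to0$.

## VI. CONCLUSION

For identical users, one common offset is always within 1.8 users of the best threshold scheme. It is optimal for large populations and under the condition of Proposition 2(b). For heterogeneous users with mean SNRs in a fixed range, we have found the asymptotic PoA of each of the three classes of signals. These laws involve iterated logarithms, so they compare the classes and should not be read as numerical predictions for a real cell.

Two questions remain open. We have not determined whether Proposition 2(b) holds when $2/5<\rho\le1$ and $\beta>2/5$. Also, the best additive constant in Proposition 2(a) is only located between $\beta$ and $\beta+4/5$.

## APPENDIX

### A. Proof of Proposition 2

We need a change of variables and three lemmas. For $\psi\ge0$ and $z>0$, put

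$$u=\gamma_\psi(z),\qquad t=-\log(1-u)=\psi z+\log(1+z),\qquad\tau=\frac{\partial t}{\partial z}=\psi+\frac1{1+z}.$$

The map $z\mapsto u$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Define

$$W_\psi(u)=e^{-\nu z}\frac u{z\tau}=e^{-\nu z}\,\frac{1+(1-e^{-\psi z})/z}{1+\psi+\psi z}.\tag{4}$$

For bounded $Q$, let

$$T_\psi[Q]=\int_0^\infty e^{-\nu z}\gamma_\psi(z)\,Q(\gamma_\psi(z))\frac{dz}z=\int_0^1Q(u)\,W_\psi(u)\frac{du}{1-u}.\tag{5}$$

In particular, $R_n(\psi)=T_\psi[(1-\beta e^{-\psi}u)^{n-1}]$.

The last fraction in (4) is nonincreasing in $z$ and at most 1. Hence $W_\psi$ is decreasing, $u\le z\tau$, and

$$T_\psi[(1-u)^k]\le1/k\qquad(k\ge1).\tag{6}$$

We also have $z\tau\le t$, since $z/(1+z)\le\log(1+z)$.

**Lemma 1.** *If $\psi'\ge\psi$ and $k\ge0$ is an integer, then $T_{\psi'}[(1-u)^k]\ge T_\psi[(1-u)^ke^{-4u/5}]$.*

*Proof:* For $k=0$ this holds because $\gamma_{\psi'}\ge\gamma_\psi$. Let $k\ge1$ and put

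$$\kappa(u)=\frac ut=\int_0^1(1-u)^s\,ds .$$

At a given $u$, the points $z,z'$ corresponding to $\psi,\psi'$ satisfy $z'\le z$. The bounds $u\le z\tau\le t$ then give

$$W_{\psi'}\ge e^{-\nu z'}\kappa\ge e^{-\nu z}\kappa\ge\kappa W_\psi .$$

The function $g=\kappa-e^{-4u/5}$ is concave and vanishes at 0. Moreover,

$$\int_0^1g\,du=\log2-\tfrac54(1-e^{-4/5})>0.693-0.689>0 .$$

Since $g(1)<0$, there is $u_0\in(0,1)$ such that $g\ge0$ before $u_0$ and $g\le0$ after it. The weight $w=(1-u)^{k-1}W_\psi$ is positive and decreasing. So $\int gw\ge w(u_0)\int g\ge0$, which proves the claim. ∎

Next put $y=(1+\psi)z$. From $u\le1-e^{-y}\le y/(1+y/2)$ we get

$$u^2\le\frac y{1+1/y+y/4}\le\frac y2 .\tag{7}$$

Define

$$D=\frac z\tau\Big(\nu-\frac1{(1+z)^2\tau}\Big).$$

**Lemma 2.** *If $\nu\ge1$, then $D\ge e^{-\psi}u^2$.*

*Proof:* Let $\omega=(1+4\psi)/(1+\psi)\ge1$ and $F=(1+\psi)^2e^{-\psi}\le4/e<3/2$. We have $\tau\le1+\psi$ and

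$$(1+z)^2\tau=1+z+\psi(1+z)^2\ge1+\omega y .$$

Thus $D\ge y(1+\psi)^{-2}\big(1+\frac1{\omega y}\big)^{-1}$. By (7), it suffices to prove

$$F\Big(1+\frac1{\omega y}\Big)\le1+\frac1y+\frac y4 .\tag{8}$$

This is clear if $F\le1$, so suppose that $F>1$.

The function $\log(\omega/F^2)=\log(1+4\psi)+2\psi-5\log(1+\psi)$ vanishes at $\psi=0$. Its derivative has the sign of $(1-2\psi)(1-4\psi)$, and its value at $1/2$ is $\log3+1-5\log\frac32>0.07$. Hence $\omega\ge F^2$. The right side of (8) minus the left side is therefore at least

$$\frac{F-1}{Fy}+\frac y4-(F-1)\ge\sqrt{\frac{F-1}F}-(F-1).$$

This is nonnegative because $F(F-1)<1$. ∎

Now consider cutoffs $\rho\psi_1\le\dots\le\rho\psi_n\le\infty$. Put $q_j=\beta e^{-\psi_j}$ and assume that the load $\mu=\sum_jq_j$ is positive. Define $\bar q=\mu/n=\beta e^{-\bar\psi}$, so that $\bar\psi\ge\psi_1$. By (2), the mean throughput of user 1 when connected is

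$$\hat r=\int_0^\infty e^{-\nu z}\gamma_{\psi_1}(z)\prod_{j\ge2}\big(1-q_j\gamma_{\psi_j}(z)\big)\frac{dz}z .\tag{9}$$

In an equilibrium we have $\hat r\ge v$.

**Lemma 3.** *Assume one of the following:*

*(H0) $\nu\ge\frac1{1+\psi}+(1+\psi)^2e^{-\psi}$ for all $\psi\ge\psi_1$;*

*(H1) $\nu\ge1$ and $\beta\le2/5$.*

*Then $\hat r\le R_n(\bar\psi)$, with strict inequality if $\psi_1<\bar\psi$.*

*Proof:* We match the two integrals along a family of curves. Put $\theta=0$ under (H0) and $\theta=1$ otherwise, and let $h(u)=\theta u^2(1-u)/2$. For $u_1\in(0,1)$, solve

$$\frac{du}{dq}=-h(u),\qquad u(q_1)=u_1,\qquad0\le q\le q_1 .$$

Since $h(0)=h(1)=0$, each map $u_1\mapsto u(q)$ is an increasing diffeomorphism of $(0,1)$. Let $L(q)=1-q\,u(q)$.

For $q>0$, put $\psi=\log(\beta/q)$, and let $z,t,\tau$ correspond to the pair $(\psi,u(q))$. Write $z_1,t_1$ for the initial values of $z,t$. A dot denotes $d/d\psi$ along the curve. Then

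$$\dot q=-q,\qquad\dot t=\phi:=\theta qu^2/2,\qquad\dot u=(1-u)\phi,\qquad\dot z=(\phi-z)/\tau .$$

*Step 1: the interference factors.* By (7) and $q(1+\psi)\le\beta$, we have $\phi\le\beta z/4$. So $z$ decreases as $\psi$ grows, and $u(q_j)\le\gamma_{\psi_j}(z_1)$ whenever $q_j>0$. It follows that $1-q_j\gamma_{\psi_j}(z_1)\le L(q_j)$ for every $j$.

Differentiating in $q$ gives $L'=-u+qh$ and $L''=2h-qhh'$, where $h'=dh/du$. Hence

$$L'^2-LL''=u^2-2h+q^2h^2+qLhh'.$$

This is positive for $\theta=0$. For $\theta=1$ it is at least $u^3-u^3/4$, because $0\le h\le u^2/2$ and $h'\ge-u/2$. Thus $\log L$ is concave, and Jensen's inequality gives

$$\prod_{j=1}^n\big(1-q_j\gamma_{\psi_j}(z_1)\big)\le L(\bar q)^n .$$

Along each curve, define $G(\psi)=\dfrac{W_\psi(u)}L\dfrac{\partial t}{\partial t_1}$. Since $dt=du/(1-u)$, formulas (5) and (9) yield

$$\hat r\le\int_0^\infty L(\bar q)^nG(\psi_1)\,dt_1,\qquad R_n(\bar\psi)=\int_0^\infty L(\bar q)^nG(\bar\psi)\,dt_1 .$$

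It remains to prove that $\dot G>0$.

*Step 2: the weight.* Using $z\tau=t-\log(1+z)+z/(1+z)$, we compute

$$\frac d{d\psi}\log\frac{e^{-\nu z}}{z\tau}=\Big(1-\frac\phi z\Big)D-\frac\phi{z\tau},$$

$$\frac d{d\psi}\log\frac uL=\frac{\phi(1-u)}{uL}-\frac{qu}L,\qquad\frac d{d\psi}\log\frac{\partial t}{\partial t_1}=\frac{\partial\phi}{\partial t}=\theta qu(1-u).$$

Adding the three terms gives

$$\frac{\dot G}G=\Big(1-\frac\phi z\Big)D-\frac{qu}L+\theta qu(1-u)+\phi\Big(\frac{1-u}{uL}-\frac1{z\tau}\Big).\tag{10}$$

If $\theta=0$, the right side is $D-qu/L$. Since $(1+z)u\le(1+\psi)z$,

$$\frac{qu}L\le\frac u{e^\psi-u}\le\frac{(1+\psi)z}{e^\psi+z(e^\psi-1-\psi)}\le(1+\psi)e^{-\psi}z .$$

On the other hand, $\tau<1+\psi<(1+z)^2\tau$ and (H0) give

$$D>\frac z{1+\psi}\Big(\nu-\frac1{1+\psi}\Big)\ge(1+\psi)e^{-\psi}z .$$

So $\dot G>0$ in this case.

If $\theta=1$, the two middle terms of (10) sum to $-qu^2(1+q/L)$. The last bracket is at least $-(1-q)/L$, because $z\tau\ge u$. Using $q\le\frac25e^{-\psi}$, $L\ge\frac35$ and Lemma 2, we conclude that

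$$\frac{\dot G}G\ge\Big(1-\frac\beta4\Big)D-qu^2\Big(1+\frac{1+q}{2L}\Big)\ge\Big(\frac9{10}-\frac{13}{15}\Big)e^{-\psi}u^2>0 .\qquad∎$$

We can now prove the proposition.

*Proof:* (a) If $\psi^*>0$, then under the common cutoff $\rho\psi^*$ the expected 3G throughput equals $v$ after a good signal and is smaller after a bad one. If $\psi^*=0$, the bad signal has probability zero and $R_n(0)\ge v$. In both cases (1) holds, so $U^T\ge V>0$.

For the upper bound, it suffices to consider an equilibrium with $\mu>\beta+4/5$. Put

$$q=\frac{\mu-q_1}{n-1},\qquad q'=q-\frac4{5(n-1)}=\beta e^{-\psi'}.$$

Then $0<q'<q\le q_1$, so $\psi'\ge\psi_1$. By (9), the bound $\gamma_{\psi_j}\ge\gamma_{\psi_1}$ and the AM–GM inequality,

$$v\le\hat r\le T_{\psi_1}[(1-qu)^{n-1}].$$

Next, $(1-qu)/(1-q'u)\le e^{-(q-q')u}$. Also, $(1-q'u)^{n-1}$ is a convex combination of powers of $1-u$. Lemma 1 therefore gives

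$$v\le T_{\psi_1}[(1-q'u)^{n-1}e^{-4u/5}]\le T_{\psi'}[(1-q'u)^{n-1}]=R_n(\psi').$$

Hence $\psi'\ge\psi^*$, and $V\ge nq'>\mu-\beta-4/5$. Since $U^T$ is attained, the strict bound follows.

(b) If $\rho\le2/5$, then $\nu\ge5/2>1+4/e$ and (H0) holds. Otherwise (H1) holds. By Lemma 3, every equilibrium with positive load satisfies $v\le\hat r\le R_n(\bar\psi)$. Thus $\bar\psi\ge\psi^*$ and $\mu\le V$.

Suppose that $\mu=V$, that is, $\bar\psi=\psi^*$. If $\psi_1<\psi^*$, then $\psi^*>0$ and $\hat r<R_n(\psi^*)=v$, a contradiction. So $\psi_1=\bar\psi$, which forces all cutoffs to equal $\rho\psi^*$.

(c) Condition (H0) holds once $\psi_1$ exceeds a constant depending only on $\rho$. By (13) below, equilibria in which $\psi_1$ does not exceed this constant have a load bounded independently of $n$. By Proposition 3, whose proof uses only (6) from this appendix, $U^T\to\infty$. So for large $n$ every optimal equilibrium satisfies (H0), and the argument of (b) applies to it. ∎

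### B. Proof of Proposition 3

Put $K=\rho_+/\rho_-$. Let $N$ be a sum of independent Bernoulli variables. Then $\mathbb E(1-u)^N\le e^{-u\mathbb EN}$ for $u\in[0,1]$, and hence

$$\Pr(N=0)\le e^{-\mathbb EN},\qquad\mathbb E\frac1{N+1}=\int_0^1\mathbb E(1-u)^N\,du\le\frac1{\mathbb EN}.\tag{11}$$

If all the success probabilities are at most $\bar p\le1/2$, then also

$$\Pr(N=0)\ge e^{-(1+\bar p)\mathbb EN}.\tag{12}$$

*Upper bound.* Consider an equilibrium under thresholds or full disclosure with load $\mu>1$. Let user $i$ have the smallest cutoff $c$, and put $q=\mathbb EA_i\le e^{-c/\rho_+}$. Let $N$ be the number of other connected users, so that $\mathbb EN=\mu-q$.

Condition on $A_i=1$ and on the set of other connected users. The connected users then have gains $c_j+\rho_jE_j$, with independent unit exponentials $E_j$. Each such gain lies between $Y_j=c+\rho_-E_j$ and $KY_j$.

If $N=0$, the mean throughput of user $i$ is at most $\log(1+c+\rho_+)$. If $N=k\ge1$, it is at most $K/k$. To see this, use $\log(1+K\xi)\le K\log(1+\xi)$, and apply (2) and (6) to the i.i.d. variables $Y_j/\rho_-$ with $\nu=1/\rho_-$. Since $1/k\le2/(k+1)$, (11) gives

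$$v\le e^{q-\mu}\log(1+c+\rho_+)+\frac{2K}{\mu-1}.\tag{13}$$

From $1<\mu\le Be^{-c/\rho_+}$ we get $c\le\rho_+\log B$. Moreover, $e^q\le1+2q$ and $q\log(1+c+\rho_+)\le e^{-c/\rho_+}(c+\rho_+)\le\rho_+$. So (13) implies

$$v\le e^{-\mu}\big(\ell+O(1)\big)+\frac{2K}{\mu-1}.$$

If $\mu\ge\log(\ell/v)$, the last term is $O(1/\log\ell)$. In every case, therefore, $\mu\le\log(\ell/v)+O(1/\log\ell)$.

*Lower bound.* For large $B$, put $m=\log(\ell/v)-1/\log\ell$ and define $\Psi$ by $\sum_i\beta_ie^{-\Psi/\rho_i}=m$. Then $\Psi\ge\rho_-\log(B/m)$. Suppose that some equilibrium, under the common threshold $\Psi$ or under full disclosure, has a load smaller than $m$.

Fix a user $i$, and let $H$ be the event that no other connected user has a gain above $\ell$. By (12) with $\bar p=e^{-\ell/\rho_+}$,

$$\Pr(H)\ge e^{-m}\big(1-O(1/\ell)\big).$$

By independence, $\mathbb E[A_jx_j\mid H]\le2\ell\,\mathbb EA_j$ for $j\ne i$. So the mean interference given $H$ is at most $2\ell m$. Throughput is convex and decreasing in the interference. For every gain $x_i>\Psi$, Jensen's inequality thus gives

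$$\mathbb E[r_i\mid x_i]\ge\Pr(H)\log\Big(1+\frac\Psi{1+2\ell m}\Big)\ge v\,e^{1/\log\ell}\Big(1-O\Big(\frac{\log\ell}\ell\Big)\Big)>v .$$

Under both schemes the user knows whether $x_i>\Psi$, so he chooses 3G on this event. The load is then at least $m$, a contradiction. Equilibria exist by Proposition 1, so (3) follows. ∎

### C. Proof of Proposition 4

A user can always choose WiFi. Every equilibrium of every scheme therefore satisfies

$$vU\le\mathbb E\sum_iA_ir_i .\tag{14}$$

Let $S=\sum_iA_ix_i$, and let $X_1\ge X_2$ be the two largest of the numbers $A_ix_i$. Throughout, $B$ is sufficiently large.

*Upper bound in (a).* The strongest connected user obtains at most $\log2+\log\frac{1+X_1}{1+X_2}$. Any other connected user has $x_i\le S/2$, and hence $r_i\le2x_i/S$. It follows that

$$\mathbb E\sum_iA_ir_i\le3+\int_0^\infty\Pr(X_2\le\xi<X_1)\,\frac{d\xi}{1+\xi}.$$

Under a local scheme the events $\{A_ix_i>\xi\}$ are independent, with probabilities $p_i\le\beta_ie^{-\xi/\rho_+}$. Put $P=\sum_ip_i$. The probability that exactly one of them occurs is

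$$\sum_ip_i\prod_{j\ne i}(1-p_j)\le Pe^{-P}e^{\max_ip_i}\le\frac1e+e^{-\xi/\rho_+}.$$

It is also at most $Be^{-\xi/\rho_+}$. Use the first bound for $\xi\le\rho_+\log B$ and the second beyond that point. By (14),

$$vU\le\frac1e\log(1+\rho_+\log B)+2\rho_++3=\frac\ell e+O(1).$$

*Lower bound in (a).* Choose $\Psi$ so that the numbers $q_i=\beta_ie^{-\Psi/\rho_i}$ sum to 1. Then $\Psi\ge\rho_-\log B$ and $q_i\le\beta_iB^{-1/K}$. Put

$$C_1=\frac{4\rho_+}v,\qquad m=\frac\ell{ev}-C_2,\qquad\delta=\frac{C_1}m,$$

where the constant $C_2$ is fixed below.

The probability $\Pr(\delta\le x_i\le2\delta)$ is of order $1/\ell$, whereas $mq_i/\beta_i\le mB^{-1/K}$. So there is an interval $J_i\subset[\delta,2\delta]$ with $\beta_i\Pr(x_i\in J_i)=mq_i$. Let $a_i=s_i=\mathbf 1\{x_i\in J_i\cup(\Psi,\infty)\}$. Then $\mathbb EA_i=(1+m)q_i$ and $U=1+m$. It remains to verify (1).

By (12), with probability at least $\exp(-1-B^{-1/K})$, no connected user other than $i$ has a gain above $\Psi$. Given this event, the mean interference is at most $\sum_j2\delta mq_j/(1-q_j)\le4C_1$. Jensen's inequality gives

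$$\mathbb E[A_ir_i]\ge q_i\exp(-1-B^{-1/K})\log\Big(1+\frac\Psi{1+4C_1}\Big)\ge q_i\Big(\frac\ell e-C_3\Big),$$

where $C_3$ depends only on $v,\rho_-,\rho_+$, and not on $C_2$. With $C_2=1+C_3/v$, the right side equals $v\,\mathbb EA_i$. This is the first inequality in (1).

For the second, note that $\Pr(s_i=0)\ge1/2$, so $\mathbb E[x_i\mid s_i=0]\le2\rho_+$. The number $N$ of other connected users has mean at least $m/2$. Each of them has a gain of at least $\delta$, and $\delta\le1$. By independence and (11),

$$\mathbb E[r_i\mid s_i=0,\,b_i=1]\le2\rho_+\,\mathbb E\frac1{\delta(N+1)}\le\frac{4\rho_+}{\delta m}=v .$$

*Upper bound in (b).* From now on let $\Psi=\frac12\rho_-\log B$. Then $\Pr(M\le\Psi)\le e^{-\sqrt B}$ by (11), and a union bound gives $\mathbb EM\le\rho_+(1+\log B)$. Hence $\mathbb E\log(1+M)=\ell+O(1)$.

We use the deterministic inequality

$$\sum_iA_ir_i\le\Lambda:=\max\{1,\log(1+X_1)\}.\tag{15}$$

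It expresses the optimality of serving a strong user alone (cf. [11]), and we include a proof. Assume $X_1>0$ and put $\xi=S/X_1\ge1$. A connected user has $r_i=-\log(1-x_i/(1+S))$. For fixed $S$ this expression is convex in $x_i$ and vanishes at 0, so

$$\sum_iA_ir_i\le\xi\log\Big(1+\frac1{\xi-1+1/X_1}\Big).$$

The function $f(\xi)=1/(e^{\Lambda/\xi}-1)$ has derivative $\Lambda^{-1}(\eta/\sinh\eta)^2\le1$, where $\eta=\Lambda/(2\xi)$. Thus $f(\xi)\le\xi-1+f(1)\le\xi-1+1/X_1$, which proves (15).

Since $X_1\le M$, (14) and (15) give

$$vU\le\mathbb E\log(1+M)+\Pr(M<e-1)=\mathbb E\log(1+M)+o(1).$$

*Lower bound in (b).* Call user $i$ the *leader* if $b_ix_i=M>\Psi$. Almost surely there is at most one leader. Put

$$\pi_i=\Pr(i\text{ is the leader}),\qquad w_i=\mathbb E\big[\mathbf 1\{i\text{ is the leader}\}\log(1+M)\big].$$

Then $\sum_iw_i=\mathbb E\log(1+M)-o(1)$, and

$$\pi_i\log(1+\Psi)\le w_i\le\beta_iB^{-1/(2K)}\log(1+\Psi+\rho_+).$$

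Define $m_i$ by $v(m_i+\pi_i)=w_i-\pi_i/\ell$. The lower bound on $w_i$ shows that $m_i\ge0$, and clearly $m_i\le w_i/v$. The upper bound on $w_i$ then allows us to choose $\delta_i=O(\ell B^{-1/(2K)})$ with $\beta_i\Pr(x_i\le\delta_i)=m_i$.

Let $a_i=s_i=1$ exactly when $i$ is the leader or $x_i\le\delta_i$. The load is

$$\sum_i(m_i+\pi_i)=\frac1v\,\mathbb E\log(1+M)-o(1).$$

It remains to verify (1). Condition on $i$ being the leader and on the value of $x_i$. For each $j\ne i$, this only imposes the event $b_jx_j<x_i$, which has probability at least $1/2$. The interference $I$ therefore has conditional mean at most

$$2\sum_j\delta_jm_j=O(\ell^2B^{-1/(2K)})\le1/\ell .$$

Since $r_i\ge\log(1+x_i)-I$, we obtain $\mathbb E[A_ir_i]\ge w_i-\pi_i/\ell=v\,\mathbb EA_i$. This is the first inequality in (1).

Finally, condition on $b_i=1$. Then $s_i=0$ with probability $1-o(1)$. If $s_i=0$ and there is a leader, then $r_i\le x_i/\Psi$. There is no leader with probability at most $e^{1-\sqrt B}$, and in that case $r_i\le\log(1+\Psi)$. Consequently, uniformly in $i$,

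$$\mathbb E[(1-s_i)(r_i-v)\mid b_i=1]\le\frac{\rho_+}\Psi+e^{1-\sqrt B}\log(1+\Psi)-v\big(1-o(1)\big)<0 .$$

This is the second inequality in (1). ∎
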